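# Optimizing sums of algebraic functions to high precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a sum of $m$ non-negative semialgebraic functions over a $k$-dimensional domain, where the functions and the domain have constant description complexity. Vigneron gave an FPTAS that maximizes such a sum in time $O((m/\varepsilon)^{k+1}\log^{k+1}(m/\varepsilon))$ in the real-RAM model. In the same model, we give a deterministic $(1+\varepsilon)$-approximation algorithm with running time $O(m^{k+\eta}\log^{c}(2/\varepsilon))$, for any fixed $\eta>0$. The constant $c$ depends only on the description complexity. Thus the dependence on $1/\varepsilon$ becomes polylogarithmic, and the exponent of $m$ drops by almost one. The bound holds for maximization when the functions are bounded, and for minimization when the infimum is positive or attained. We give applications to shape matching and shape fitting.

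## 1 Introduction

Suppose that we want to fit a circle to $n$ points in the plane, so that the sum of their distances to the circle is minimum. There are only three unknowns, and each distance is an algebraic function of constant degree. But the sum is not convex, and eliminating its $n$ square roots can produce an equation of exponential degree. Many geometric problems have the same form, with few degrees of freedom and many terms of constant size. Another example is to move a polyhedron rigidly so that it overlaps a second one as much as possible. Here each pair of simplices contributes one term.

Vigneron [17] gave a general approximation scheme for these problems. For $m$ terms and $k$ degrees of freedom, his main theorem [17, Theorem 6] approximates the maximum within a factor $1+\varepsilon$ in time
$$O\left((m/\varepsilon)^{k+1}\log^{k+1}(m/\varepsilon)\right).$$
His minimization algorithm [17, Theorem 9] takes $O(m^{2d-2+\eta})$ additional time when the domain lies in $\mathbb R^d$. Both algorithms sample an arrangement of level sets, which amounts to replacing each term with a piecewise constant function. Their running time is therefore exponential in the number of correct digits.

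### 1.1 Our results and comparison with previous work

We write $O^*(m^k)$ for a bound that is $O(m^{k+\eta})$ for any fixed $\eta>0$ and, when $k\geqslant2$, is also
$$m^k\cdot 2^{O((\log\log m)^2)}.$$
This notation absorbs polylogarithmic factors in $m$.

For $m$ non-negative terms of constant description complexity, we compute a $(1+\varepsilon)$-approximate optimum in time
$$O^*(m^k)\cdot\log^{c}(2/\varepsilon).$$
Theorem 10 deals with maximization of bounded terms. Theorem 11 deals with minimization, provided that the infimum is positive or attained. Both follow from Theorem 9, which gives an additive error bound for bounded terms of arbitrary sign.

The algorithms are deterministic and work in the real-RAM model of [17]. They need no continuity or general position assumption, and their running time does not depend on the magnitude or the conditioning of the coefficients. The exponent $c$ depends on the description complexity, and we have not tried to make it small.

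To our knowledge, the bounds of [17] were the best known for this general problem. That paper also has faster algorithms for $d\leqslant4$, in which the term $(m/\varepsilon)^{k+1}$ is replaced with roughly $(m/\varepsilon)^d$. In these cases we improve the dependence on $\varepsilon$, and for minimization with $d\in\{3,4\}$ also the exponent of $m$. For maximization with constant $\varepsilon$ and $d=k\in\{2,3\}$, the bounds of [17] remain smaller than ours by a factor $m^{o(1)}$.

High precision was known to be achievable in special cases. The ellipsoid method handles convex sums such as the Fermat–Weber objective [7]. For piecewise rational terms, one can clear denominators and optimize exactly in time $m^{O(d)}$ [5]. Neither approach applies to a general sum of algebraic functions.

There is some evidence that our exponent of $m$ is right when $k=2$. Our minimization algorithm decides whether $m$ strips cover a rectangle, by minimizing the sum of their indicator functions. Fischer [11] showed that this covering problem has no truly subquadratic algorithm, under a hypothesis on detecting arithmetic progressions.

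Our approach has three steps.

1. We approximate each term by rational functions of polylogarithmic degree, on polylogarithmically many pieces (Section 3).
2. We cover space with a hierarchy of *patches*. On each patch, most of the denominators are within a constant factor of a scalar multiple of one of $O(1)$ reference polynomials (Section 4).
3. We expand these denominators in terms of the reference polynomials. Then any number of fractions can be added without increasing the degree. Each leaf of the hierarchy is left with a problem of polylogarithmic size (Section 5).

Several ideas are borrowed. The two quantities that we use to scale the problem come from [17]. Merging series expansions along a tree is the principle of the fast multipole method [12]. The first step is in the spirit of analytic parametrizations [6, 18] and preparation theorems [16]. The hierarchy follows the usual construction of cuttings from $\varepsilon$-nets [8, 10, 14]. Our patches are built from maximum-volume bases, also known as barycentric spanners [4], and we count them by taking entrywise powers of a matrix, as in Alon's rank argument [3].

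We construct the patches from scratch because we need to control the size of a polynomial, and not only its sign. Polynomial partitions [1] and vertical decompositions [2, 15] control signs, and the known bounds for the latter have exponent $2k-4$ when $k\geqslant4$.

## 2 Preliminary

### 2.1 Simple sets and functions

A set is *simple* if it is given by a first-order formula over the reals whose length, number of variables and degrees are bounded by constants. The coefficients are arbitrary real numbers. A function is simple if its graph is. In other words, these are the semialgebraic sets and functions of constant description complexity. They include the domains and the nice functions of [17], and our $k$ is the parameter $d_Q$ of that paper. Unless stated otherwise, constants depend only on the description complexity. Constant factors in running times may also depend on $\eta$.

We can remove the quantifiers from the description of a simple set in constant time. We will use two standard facts.

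**(F1)** The domain of a simple function $g$ can be partitioned into $O(1)$ simple sets, each with a polynomial $p(x,y)$ of constant degree such that, at each of its points $x$,
$$p(x,\cdot)\not\equiv0\quad\text{and}\quad p(x,g(x))=0.\tag{1}$$
Indeed, for each $x$, some polynomial in a quantifier-free description of the graph satisfies (1). Otherwise the graph would contain a vertical segment.

**(F2)** A simple set $\mathcal D\subset\mathbb R^d$ of dimension $k$ can be partitioned into $O(1)$ simple sets, each of which is mapped injectively to $\mathbb R^k$ by a coordinate projection. The cells of a cylindrical algebraic decomposition have this property [5]. Composing a simple function with the inverse of such a projection gives a simple function.

Throughout, $\mathcal D\subset\mathbb R^d$ is a simple set of dimension $k\geqslant1$.

### 2.2 Algorithms for semialgebraic sets

We need two known results. The first is specialized to a constant number of variables.

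**Theorem 1 ([5, Chapters 10–14])** *Given $s$ real polynomials of degree at most $\Delta$ in $O(1)$ variables, each of the following takes $(s\Delta)^{O(1)}$ arithmetic operations and comparisons.*

*(i) List their realizable sign conditions, and find a point realizing each one. The points are given by real univariate representations of degree $\Delta^{O(1)}$. The sign of any other polynomial of degree at most $\Delta$ at such a point can be found with $\Delta^{O(1)}$ operations.*

*(ii) Eliminate the quantifiers from a formula of length $O(s)$ in these polynomials. The resulting polynomials have degree $\Delta^{O(1)}$.*

The second is the deterministic construction of $\varepsilon$-nets. The subsystem oracle that it requires is provided by Theorem 1.

**Theorem 2 ([9, 14])** *Let $\Gamma\subset\mathbb R^a\times\mathbb R^b$ be a fixed semialgebraic set. Given $p_1,\dots,p_n\in\mathbb R^a$ and $r\geqslant2$, we can compute in time $nr^{O(1)}$ a set of $O(r\log r)$ indices that meets every set $\{i\mid(p_i,z)\in\Gamma\}$, $z\in\mathbb R^b$, with more than $n/r$ elements.*

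### 2.3 Model of computation

As in [17, Section 2.3], our machine is a real RAM that can test a simple set for emptiness, and pick a point in it, in constant time. In particular, it finds the real roots of polynomials of constant degree. So when $\Delta=O(1)$, the points of Theorem 1(i) are available as tuples of real numbers.

We never extract roots of higher degree, and our algorithms output explicit tuples of real numbers. We do not analyze bit complexity.

## 3 Approximating one algebraic function

In this section, we approximate a bounded simple function by a piecewise rational function. It will be important that each denominator is a power of a polynomial of constant degree.

**Theorem 3** *Let $S\subset\mathbb R^k$, let $g:S\to[-G,G]$ be a simple function with $G=O(1)$, and let $L\geqslant2$ be an integer. In time $L^{O(1)}$, we can partition $S$ into $L^{O(1)}$ simple sets, and compute for each part a fraction $A/Q^e$ such that $Q\neq0$ and $|g-A/Q^e|\leqslant2^{-L}$ everywhere on this part. Here $A$ and $Q$ are polynomials, $\deg Q=O(1)$, and both $e$ and $\deg A$ are $L^{O(1)}$.*

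We begin with a lemma on univariate polynomials.

**Lemma 4** *For each $D$ there is a constant $C_D$ with the following property. Let $\varphi(t)=\sum_{j=0}^D\varphi_jt^j$, and suppose that none of $\varphi,\varphi',\varphi'',\dots$ takes both positive and negative values on $(-1,1)$. Then $|\varphi_j|\leqslant C_D|\varphi_0|$ for all $j$.*

**Proof:** The polynomials that satisfy the hypothesis and $\max_j|\varphi_j|=1$ form a compact set. If one of them vanished at $0$ to order $\nu\geqslant1$, then $\varphi^{(\nu-1)}$ would have a simple root at $0$ and would change sign. So $|\varphi_0|$ has a positive minimum on this set. $\square$

**Proof of Theorem 3.** By (F1), we may assume that a polynomial $p(x,y)=\sum_{j=0}^Dp_j(x)y^j$ satisfies (1) on all of $S$. We use induction on $D$. If $D=0$, then $S$ is empty. Below, $\alpha\in(0,1/2)$ is a small constant that depends only on $D$.

*A first approximation.* For $x\in S$, consider the real roots of those derivatives $\partial_y^jp(x,\cdot)$, $j\geqslant1$, that are not identically zero. Let $R(x)$ be the minimum of $1$ and the distances from $g(x)$ to these roots. If $R(x)<1$, let $\theta(x)$ be the smallest such root at distance $R(x)$ from $g(x)$. Otherwise, let $\theta(x)=0$. The functions $R$ and $\theta$ are simple, and
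$$|\theta|\leqslant G+1,\qquad|g-\theta|\leqslant(G+1)R.$$

The set $\{R<1\}$ splits into $O(1)$ simple sets, on each of which $\theta$ satisfies (1) with a derivative of $p$ in place of $p$. Put $\delta=2^{-L}/(2G+2)$. By induction, we obtain a piecewise approximation $\tilde\theta$ of the required form, with $|\tilde\theta-\theta|\leqslant\alpha^2\delta/2$ on $S$. Where $R\leqslant\delta$, we have $|g-\tilde\theta|\leqslant2^{-L}$, so we use $\tilde\theta$. From now on, we assume that $R>\delta$.

*The partition.* Write $p(x,g(x)+t)=\sum_{j\geqslant1}a_j(x)t^j$. By the definition of $R$, Lemma 4 applies to $\varphi(t)=\partial_yp(x,g+Rt)$. It gives
$$|a_j|R^{j-1}\leqslant C_D|a_1|\qquad(j\geqslant1).\tag{2}$$
We split the domain according to the first coefficient $p_j(x)$ of largest absolute value, and we denote this polynomial by $Q$. It does not vanish on its part. As $|g|\leqslant G$, we have $\max_j|a_j|=\Theta(|Q|)$. So by (2), the ratio $|a_1/Q|$ is $O(1)$ and $\Omega(\delta^{D-1})$.

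We attach three numbers to each point $x$:

- the power of two $\rho$ such that $\alpha R/2<\rho\leqslant\alpha R$;
- the largest integer multiple $\tau$ of $\alpha\rho$ such that $\tau\leqslant g-\theta$;
- the number $\mu=\pm(1+\alpha)^i$, $i\in\mathbb Z$, such that $1\leqslant a_1/(\mu Q)<1+\alpha$.

There are $O(L)$ possible values of $\rho$, then $O(1)$ values of $\tau$, and $O(L)$ values of $\mu$. The points with a given triple form a simple set. We intersect these sets with the pieces of $\tilde\theta$.

*The approximation on one part.* Put $y_0=\tilde\theta+\tau$ and $\xi=(g-y_0)/\rho$. Since $\alpha^2\delta/2<\alpha\rho$, we have $|\xi|\leqslant2\alpha<1$. Consider the polynomial
$$\psi(w)=w-\frac{p(x,y_0+\rho w)}{\mu\rho Q(x)}=w-\sum_{j=1}^D\beta_j(w-\xi)^j,\qquad\beta_j=\frac{a_j\rho^{j-1}}{\mu Q}.$$
We have $|\beta_1-1|\leqslant\alpha$, and (2) gives $|\beta_j|\leqslant2C_D\alpha^{j-1}$ for $j\geqslant2$. So the absolute values of the coefficients of $\psi$ sum to $O(\alpha)$. We choose $\alpha$ so that this sum is at most $1/2$.

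By Rouché's theorem, for each complex $z$ with $|z|<2$, the equation $w=z\psi(w)$ has exactly one solution in the unit disc. This solution is analytic in $z$, and it equals $\xi$ when $z=1$. The Lagrange inversion formula therefore gives
$$\xi=\sum_{n\geqslant1}\frac1n[w^{n-1}]\psi(w)^n,$$
where $[w^{n-1}]$ extracts a coefficient. The $n$th term has absolute value at most $2^{-n}$. As $\rho\leqslant1$, the function
$$\tilde g=y_0+\rho\sum_{n=1}^L\frac1n[w^{n-1}]\psi(w)^n$$
is within $2^{-L}$ of $g$.

The first expression for $\psi$ shows that $\tilde g$ is an explicit polynomial of degree $O(L)$ in $x$, $\tilde\theta$ and $1/Q$. If $\tilde\theta=A_1/Q_1^{e_1}$ on this part, then $\tilde g$ has the form $A/(QQ_1)^e$, where $e$ and $\deg A$ are $L^{O(1)}$. The induction has constant depth. Hence all parts are simple, the bases of the denominators have constant degree, and the total time is $L^{O(1)}$. $\square$

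## 4 Covering space with patches

Let $V$ be the space of polynomials in $k$ variables of degree at most $d'$, where $d'$ is a constant, and let $E=\dim V$. A *patch* is specified by *reference polynomials* $\lambda_1,\dots,\lambda_E\in V$, real numbers $a_{jl}$, and signs $\omega_j\in\{-1,0,1\}$. We identify it with the simple set
$$\sigma=\Big\{y\in\mathbb R^k\ \Big|\ a_{jl}|\lambda_l(y)-\lambda_j(y)|\leqslant\tfrac1{2E}|\lambda_j(y)|\ \text{ and }\ \operatorname{sign}\lambda_j(y)=\omega_j\ \text{ for all }j,l\Big\}.$$
A polynomial $h\in V$ is *settled* on $\sigma$ if there are an index $j$ and a real number $\kappa$ such that
$$|h(y)-\kappa\lambda_j(y)|\leqslant\tfrac12|\kappa\lambda_j(y)|\quad\text{for all }y\in\sigma.\tag{3}$$
In this case $h$ has constant sign on $\sigma$. We can test this property, and find $j$ and $\kappa$, in constant time. The patches that we construct may overlap.

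### 4.1 A small cover

**Theorem 5** *Given a set $\mathcal H\subset V$ of at most $s$ polynomials, $s\geqslant2$, we can compute in time $s^{O(1)}$ a family of $O((s\log s)^k)$ patches that cover $\mathbb R^k$, such that every $h\in\mathcal H$ is settled on every patch.*

The rest of this section proves Theorem 5. The zero polynomial is always settled, so we discard it. We add the $E$ monomials to $\mathcal H$, so that it spans $V$, and we adjust $s$. Let $U$ be the dense set of points at which no polynomial of $\mathcal H$ vanishes.

**Maximum-volume bases.** For a tuple $I=(h_1,\dots,h_E)\in\mathcal H^E$ and a point $y\in U$, define
$$w_I(y)=\frac{\det I}{h_1(y)\cdots h_E(y)},$$
where $\det I$ is the determinant of the coefficient vectors. Let $B=(b_1,\dots,b_E)\in\mathcal H^E$ be a basis of $V$. For $h=\sum_lc_lb_l\in\mathcal H$, put
$$t^B_l(h,y)=\frac{c_lb_l(y)}{h(y)}.$$
These are the coordinates of $h/h(y)$ in the basis $(b_l/b_l(y))_l$, and they sum to $1$. Let $B[l\to h]$ denote $B$ with $b_l$ replaced by $h$. Taking determinants, we get
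$$\frac{w_I(y)}{w_B(y)}=\det\big(t_l^B(h_i,y)\big)_{i,l},\qquad t^B_l(h,y)=\frac{w_{B[l\to h]}(y)}{w_B(y)}.\tag{4}$$

For each $x\in U$, we fix a tuple $B(x)$ that maximizes $|w_I(x)|$. It is a basis. Once $x$ is given, we write $B=B(x)$, $t_l=t_l^B$ and $\lambda_l=b_l/b_l(x)$. By (4), we have $|t_l(h,x)|\leqslant1$.

For each $h\in\mathcal H$, choose an index $j(h)$ that maximizes $|t_j(h,x)|$. This maximum is at least $1/E$. Put
$$a_{jl}=\max\{|t_l(h,x)|\mid h\in\mathcal H,\ j(h)=j\}.$$
The set is non-empty because $j(b_j)=j$. For each pair $(j,l)$ we choose a polynomial with $j(h)=j$ that attains this maximum. We call these polynomials the *witnesses* of $x$, and there are at most $E^2$ of them.

For $\gamma>0$, define the closed set
$$\sigma_\gamma(x)=\{y\in\mathbb R^k\mid a_{jl}|\lambda_l(y)-\lambda_j(y)|\leqslant\gamma|\lambda_j(y)|\text{ for all }j,l\}.$$
It contains $x$. Let $h\in\mathcal H$ and $j=j(h)$. As $h/h(x)-\lambda_j=\sum_lt_l(h,x)(\lambda_l-\lambda_j)$, we have
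$$\left|\frac{h(y)}{h(x)}-\lambda_j(y)\right|\leqslant E\gamma|\lambda_j(y)|\quad\text{for all }y\in\sigma_\gamma(x).\tag{5}$$
Let $\gamma_0=1/(2E)$. The signs of $\lambda_1,\dots,\lambda_E$ split $\sigma_{\gamma_0}(x)$ into at most $3^E$ patches. By (5), each $h\in\mathcal H$ is settled on each of them, with $\kappa=h(x)$. So it suffices to cover $\mathbb R^k$ with $O((s\log s)^k)$ sets $\sigma_{\gamma_0}(x)$.

**Comparing two points.** For $x,y\in U$, let
$$\Delta(x,y)=\max_{h\in\mathcal H,\ l}\big|t_l^{B(x)}(h,y)-t_l^{B(x)}(h,x)\big|.$$
Let $\Delta^*(x,y)\leqslant\Delta(x,y)$ be the same maximum, with $h$ restricted to the witnesses of $x$.

**Lemma 6** *There is a constant $C\geqslant1$ such that, for all $x,y\in U$ and $0<\gamma\leqslant1/C$:*

*(a) if $y\in\sigma_\gamma(x)$, then $\Delta(x,y)\leqslant C\gamma$;*

*(b) if $\Delta(x,y)\leqslant\gamma$, then $\Delta(y,x)\leqslant C\gamma$;*

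*(c) if $\Delta^*(x,y)\leqslant\gamma$, then $y\in\sigma_{C\gamma}(x)$.*

**Proof:** We take $C\geqslant2E+2$, so that $E\gamma\leqslant1/2$. In this proof $\lambda_l$ stands for $\lambda_l(y)$. For $h\in\mathcal H$, put $\rho=h(y)/h(x)$. Then
$$t_l(h,y)-t_l(h,x)=t_l(h,x)\,\frac{\lambda_l-\rho}{\rho}.\tag{6}$$

(a) Let $j=j(h)$. By (5), we have $|\rho-\lambda_j|\leqslant E\gamma|\lambda_j|$, and so $|\rho|\geqslant|\lambda_j|/2$. We also have $|t_l(h,x)|\,|\lambda_l-\lambda_j|\leqslant\gamma|\lambda_j|$. Thus (6) has absolute value at most $2(E+1)\gamma$.

(b) Put $u_I=w_I/w_B$. By (4), $u_I(x)$ and $u_I(y)$ are determinants of $E\times E$ matrices whose entries are bounded by $2$ and differ by at most $\gamma$. So $|u_I(x)-u_I(y)|\leqslant C_1\gamma$ for all $I$, where $C_1$ is a constant. We take $C\geqslant4C_1$.

Let $B'=B(y)$. Then $|u_{B'}(y)|\geqslant|u_B(y)|=1$, and hence $|u_{B'}(x)|\geqslant1/2$. For $I=B'[l\to h]$, we have $t_l^{B'}(h,\cdot)=u_I/u_{B'}$. Therefore
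$$t_l^{B'}(h,x)-t_l^{B'}(h,y)=\frac{\big(u_I(x)-u_I(y)\big)-t_l^{B'}(h,y)\big(u_{B'}(x)-u_{B'}(y)\big)}{u_{B'}(x)}.$$
Since $|t_l^{B'}(h,y)|\leqslant1$, this has absolute value at most $4C_1\gamma$.

(c) Let $h$ be the witness for $(j,l)$. We apply (6) with index $j$. As $|t_j(h,x)|\geqslant1/E$, we get $|\lambda_j-\rho|\leqslant E\gamma|\rho|$, and so $|\rho|\leqslant2|\lambda_j|$. With index $l$, we get $a_{jl}|\lambda_l-\rho|\leqslant\gamma|\rho|$. Since $a_{jl}\leqslant1$, it follows that
$$a_{jl}|\lambda_l-\lambda_j|\leqslant(E+1)\gamma|\rho|\leqslant2(E+1)\gamma|\lambda_j|.\qquad\square$$

Let $\gamma_1=\gamma_0/C^4$. Applying (c), (a), (b) and (c) in turn, we obtain
$$\Delta^*(x,y)\leqslant\gamma_1\quad\Longrightarrow\quad y\in\sigma_{\gamma_0}(x)\ \text{ and }\ x\in\sigma_{\gamma_0}(y).\tag{7}$$

**A greedy cover.** We pick points $x_1,x_2,\dots\in U$, each outside the sets $\sigma_{\gamma_0}(x_i)$ of the earlier points, for as long as this is possible. If the process stops, then finitely many closed sets cover $U$, so they cover $\mathbb R^k$.

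Suppose that $J\geqslant2$ points have been picked. By (7),
$$\Delta^*(x_i,x_{i'})>\gamma_1\quad\text{for all }i\neq i'.\tag{8}$$
We bound $J$ by constructing $J$ linearly independent polynomials of low degree.

Let $W(y)=\max_I|w_I(y)|$ and $c_0=1/(8E^3)$. For each $i$, with $B=B(x_i)$, define on $U$ the function
$$q_i(y)=\frac{1}{W(y)^2}\Big(w_B(y)^2-c_0\sum_{h,l}\big(w_{B[l\to h]}(y)-t_l(h,x_i)\,w_B(y)\big)^2\Big),$$
where $h$ ranges over the witnesses of $x_i$ and $1\leqslant l\leqslant E$. The sum has at most $E^3$ terms, each at most $4W(y)^2$. So $q_i\geqslant-1/2$. By (4), we can also write
$$q_i(y)=\frac{w_B(y)^2}{W(y)^2}\Big(1-c_0\sum_{h,l}\big(t_l(h,y)-t_l(h,x_i)\big)^2\Big).$$
Put $c_1=c_0\gamma_1^2<1/2$. This expression and (8) show that
$$q_i(x_i)=1,\qquad|q_i(x_{i'})|\leqslant1-c_1\quad\text{for }i'\neq i.$$
Let $n=\lceil(\ln J)/c_1\rceil$. The $J\times J$ matrix $(q_i(x_{i'})^n)$ has ones on its diagonal, and its other entries have absolute value at most $1/J$. It is strictly diagonally dominant, and hence invertible.

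Let $\Pi=\prod_{h\in\mathcal H}h$. Each function $\Pi w_I$ is a polynomial of degree at most $d's$, because $w_I=0$ when $I$ has a repeated entry. So $P_i=\Pi^2W^2q_i$ is a polynomial of degree at most $2d's$. The matrix $(P_i(x_{i'})^n)$ is obtained from the previous one by multiplying each column by a non-zero number. Thus $P_1^n,\dots,P_J^n$ are linearly independent, and
$$J\leqslant(2d'sn+1)^k=O((s\log J)^k).$$
It follows that $\log J=O(\log s)$, and so $J=O((s\log s)^k)$.

In each round, we find the next point by applying Theorem 1 to $s^{O(1)}$ polynomials of constant degree. We find its basis by trying all $s^E$ tuples. So the running time is $s^{O(1)}$, which completes the proof of Theorem 5.

### 4.2 A hierarchy of covers

An *item* is a tuple of $O(1)$ polynomials of $V$. It is settled on a patch if all its polynomials are. A *patch tree* for a collection of items is a rooted tree with the following properties.

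- Each node has a list of items. The list of the root contains all the items, and the leaves are the nodes with an empty list.
- Each node $v$ other than the root has a non-empty patch $\sigma_v$. The patches of the children of an internal node cover $\mathbb R^k$.
- The list of $v$ is obtained from the list of its parent by *removing* the items that are settled on $\sigma_v$.

The *region* $\Omega_v$ of a leaf $v$ is the intersection of the patches on the path from the root to $v$. These regions cover $\mathbb R^k$, and each item is removed exactly once along each such path. The *size* of the tree is the sum, over all nodes other than the root, of the length of the parent's list.

**Lemma 7** *Given $N\geqslant1$ items, we can compute in time $O^*(N^k)$ a patch tree of size $O^*(N^k)$ and depth at most $1+\log_2N$.*

**Proof:** Consider a node with $n\geqslant1$ items, and let $r\geqslant2$. Items and patches are described by $O(1)$ real parameters, and "the item is not settled on the patch" is a fixed semialgebraic relation. Theorem 2 gives a net of $O(r\log r)$ items for this relation. We apply Theorem 5 to their polynomials, and we create a child for each non-empty patch.

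Every item of the net is settled on each of these patches, so each child has at most $n/r$ items. This gives the bound on the depth. The time $T(n)$ needed to build a subtree, which also bounds its size, satisfies $T(0)=0$ and
$$T(n)\leqslant O\big((r\log^2r)^k\big)\,T(\lfloor n/r\rfloor)+O(nr^a)$$
for some constant $a\geqslant2$. If $r$ is a large enough constant, depending on $\eta$, then $T(n)=O(n^{k+\eta})$.

When $k\geqslant2$, we take $r=\max(2,n^{1/a})$ instead, so that the last term is $O(n^2)$. The function $\phi(n)=\max_{1\leqslant n'\leqslant n}T(n')/n'^k$ then satisfies
$$\phi(n)\leqslant O(\log^{2k}n)\,\phi(n^{1-1/a})+O(1)\qquad(n\geqslant2^a).$$
This recursion has $O(\log\log n)$ levels, so $\phi(n)=2^{O((\log\log n)^2)}$. $\square$

Suppose that an item includes the polynomials of a quantifier-free description of a simple set $S$. If it is removed at $v$, then $\sigma_v$ is either contained in $S$ or disjoint from $S$. This gives a first application.

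**Lemma 8** *Given $m$ simple subsets of $\mathcal D$, we can find a common point, or report that there is none, in time $O^*(m^k)$.*

**Proof:** We treat the pieces given by (F2) separately, so we may assume that $\mathcal D\subset\mathbb R^k$. We build a patch tree with one item for each set. Along each path, we count the items whose set contains the patch at which they are removed. The intersection of the sets is the union of the regions of the leaves with count $m$. Each region is defined by $O(\log m)$ polynomials of constant degree. So Theorem 1 tests it for emptiness, and finds an explicit point in it, in time polylogarithmic in $m$. $\square$

## 5 Optimizing a sum of algebraic functions

We first give an algorithm with an additive error bound (Section 5.1). We then use it for maximization (Section 5.2) and minimization (Section 5.3).

### 5.1 Additive approximation

**Theorem 9** *Let $\delta\in(0,1)$, let $\mathcal D\subset\mathbb R^d$ be a simple set of dimension $k\geqslant1$, and let $g=\sum_{i=1}^mg_i$, where each $g_i:\mathcal D\to[-1,1]$ is simple. Then we can compute a point $x\in\mathcal D$ such that $g(x)\geqslant\sup_{\mathcal D}g-\delta$ in time $O^*(m^k)\log^c(2/\delta)$. The constant $c$ depends only on the description complexity.*

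**Proof:** We treat the pieces given by (F2) separately and keep the best answer, so we may assume that $\mathcal D\subset\mathbb R^k$. Let $L=\lceil\log_2(8m/\delta)\rceil$.

We apply Theorem 3 to each $g_i$. This gives $N=mL^{O(1)}$ pairs $(S,A/Q^e)$ with $|A/Q^e|\leqslant2$ on $S$. After multiplying numerators by powers of $Q$, we may assume that all pairs have the same exponent $e\geqslant1$. Each $x\in\mathcal D$ lies in the sets of exactly $m$ pairs, and their fractions sum to within $m2^{-L}\leqslant\delta/8$ of $g(x)$. For each pair, we form an item from $Q$ and the polynomials that describe $S$. We build a patch tree for these items.

*Merging the fractions.* Let $K=O(L)$ be an even integer such that $2e\cdot2^{-K}\leqslant2^{-L}$. Consider a pair whose item is removed at a node $v$. If $\sigma_v\cap S=\emptyset$, we ignore it.

Otherwise $\sigma_v\subset S$, so $Q$ has no zero on $\sigma_v$. Let $j$ and $\kappa$ satisfy (3) for $h=Q$. Then $\kappa\lambda_j$ has no zero on $\sigma_v$, and $z=1-Q/(\kappa\lambda_j)$ satisfies $|z|\leqslant1/2$ there. We replace $A/Q^e$ with
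$$A\cdot\left(\frac{1+z+\dots+z^{K-1}}{\kappa\lambda_j}\right)^e=\frac A{Q^e}\,(1-z^K)^e.\tag{9}$$
As $0\leqslant z^K\leqslant2^{-K}$, the error on $\sigma_v$ is at most $2e\cdot2^{-K}\leqslant2^{-L}$.

The left side of (9) is a polynomial of degree $L^{O(1)}$ divided by $\lambda_j^{Ke}$. We add the numerators of all the fractions at $v$ that have the same index $j$. So $v$ stores at most $E$ fractions of degree $L^{O(1)}$, whose denominators are positive on $\sigma_v$.

For a leaf $v$, let $F_v$ be the sum of the fractions stored along its path. The depth is $O(\log N)=O(L)$, so $F_v$ is a fraction of degree $L^{O(1)}$ whose denominator is positive on $\Omega_v$. At a point $x\in\Omega_v\cap\mathcal D$, the pairs that contribute to $F_v$ are exactly the $m$ pairs whose set contains $x$. Hence
$$|F_v-g|\leqslant\delta/4\quad\text{on }\Omega_v\cap\mathcal D.\tag{10}$$

*Optimizing at the leaves.* We discard the leaves with $\Omega_v\cap\mathcal D=\emptyset$. For any other leaf and any number $t$, the set $\{x\in\Omega_v\cap\mathcal D\mid F_v(x)\geqslant t\}$ is defined by $O(L)$ polynomials of degree $L^{O(1)}$. By Theorem 1, we can test it for emptiness in time $L^{O(1)}$. After $O(L)$ steps of binary search in $[-m-1,m+1]$, we have a number $t_v$ and a point $x_v\in\Omega_v\cap\mathcal D$ such that
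$$F_v(x_v)\geqslant t_v\geqslant\sup_{\Omega_v\cap\mathcal D}F_v-\delta/4.$$
Let $x^*$ be the point $x_v$ with the largest $t_v$. The regions cover $\mathcal D$, so (10) gives
$$g(x^*)\geqslant\max_vt_v-\delta/4\geqslant\sup_{\mathcal D}g-3\delta/4.$$

*Finding an explicit point.* The point $x^*$ is given by a real univariate representation of degree $L^{O(1)}$. For each $i$, we find the integer $n_i=\lfloor2^Lg_i(x^*)\rfloor$ by binary search. Each comparison needs the signs of $O(1)$ polynomials of constant degree at $x^*$, so this takes $mL^{O(1)}$ time in total.

The $m$ simple sets $\{x\in\mathcal D\mid g_i(x)\geqslant n_i2^{-L}\}$ all contain $x^*$. Lemma 8 gives an explicit common point $x$, and
$$g(x)\geqslant g(x^*)-m2^{-L}\geqslant\sup_{\mathcal D}g-\delta.$$

*Running time.* We spend $L^{O(1)}$ time for each removal of an item and for each leaf. By Lemma 7, the total is $O^*(N^k)L^{O(1)}$.

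We have $N=mL^{O(1)}$, so $N^{k+\eta}\leqslant m^{k+\eta}L^{O(1)}$ for $\eta\leqslant1$. Similarly, $2^{O((\log\log N)^2)}\leqslant2^{O((\log\log m)^2)}\cdot O(L)$. So the total is $O^*(m^k)L^c$, where $c$ does not depend on $\eta$. The result follows from $L=O(\log(2m)\log(2/\delta))$. $\square$

### 5.2 Maximizing a sum of algebraic functions

The following result improves [17, Theorem 6].

**Theorem 10** *Let $\varepsilon\in(0,1)$, let $\mathcal D\subset\mathbb R^d$ be a simple set of dimension $k\geqslant1$, and let $f=\sum_{i=1}^mf_i$, where each $f_i:\mathcal D\to[0,\infty)$ is simple and bounded. Then we can compute a point $x_\varepsilon\in\mathcal D$ such that $\sup_{\mathcal D}f\leqslant(1+\varepsilon)f(x_\varepsilon)$ in time $O^*(m^k)\log^c(2/\varepsilon)$. The constant $c$ depends only on the description complexity.*

**Proof:** Following [17], we compute $M=\max_i\sup_{\mathcal D}f_i$ in $O(m)$ time. If $M=0$, any point of $\mathcal D$ will do. Otherwise, we apply Theorem 9 to the functions $f_i/M$, with $\delta=\varepsilon/2$. As $M\leqslant\sup f$, the resulting point satisfies
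$$f(x_\varepsilon)\geqslant\sup f-\varepsilon M/2\geqslant(1-\varepsilon/2)\sup f\geqslant\frac{\sup f}{1+\varepsilon}.\qquad\square$$

### 5.3 Minimizing a sum of algebraic functions

The next result improves [17, Theorem 9]. In particular, it has no counterpart of the term $m^{2d-2+\eta}$.

**Theorem 11** *Let $\varepsilon\in(0,1)$, let $\mathcal D\subset\mathbb R^d$ be a simple set of dimension $k\geqslant1$, and let $f=\sum_{i=1}^mf_i$, where each $f_i:\mathcal D\to[0,\infty)$ is simple. If $\inf_{\mathcal D}f$ is positive or attained, then we can compute a point $x_\varepsilon\in\mathcal D$ such that $f(x_\varepsilon)\leqslant(1+\varepsilon)\inf_{\mathcal D}f$ in time $O^*(m^k)\log^c(2/\varepsilon)$. Otherwise no such point exists, and we report this within the same time bound. The constant $c$ depends only on the description complexity.*

As in [17], the scale of the problem is given by $H=\inf_{x\in\mathcal D}\max_if_i(x)$, which satisfies $H\leqslant\inf f\leqslant mH$. Vigneron computes $H$ exactly from the upper envelope. We only need an estimate, and a patch tree provides one.

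**Lemma 12** *In time $O^*(m^k)$, we can compute a number $H'$ such that $H'\leqslant H\leqslant C'H'$, where $C'\geqslant1$ is a constant.*

**Proof:** Taking the minimum over the pieces given by (F2), we may assume that $\mathcal D\subset\mathbb R^k$. By (F1), we split each set $\{f_i>0\}$ into $O(1)$ simple sets on which $f_i$ satisfies (1) with some $p=\sum_{j=0}^Dp_j(x)y^j$. Here $D$ is a constant that does not depend on $i$.

The numbers $p_j(x)f_i(x)^j$ are not all zero, and their sum is zero. So the two largest in absolute value are non-zero and within a factor $D$ of each other. We split the sets further according to the indices $j\neq l$ of these two numbers. On each resulting set $S$, the function $f_i$ is within a factor $D$ of $|p_j/p_l|^{1/(l-j)}$. We form an item from $p_j$, $p_l$ and the polynomials that describe $S$, and we build a patch tree for these $O(m)$ items.

Suppose that such an item is removed at a node $u$ with $\sigma_u\subset S$. We apply (3) to $p_j$ and $p_l$. It shows that on $\sigma_u$, the function $f_i$ is within a factor $3D$ of
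$$\kappa\,|\lambda_a/\lambda_b|^{1/(l-j)},$$
where $\kappa>0$ is known and $\lambda_a,\lambda_b$ are reference polynomials of $\sigma_u$. There are $O(1)$ possible triples $(a,b,l-j)$. For each triple that occurs, we store at $u$ only the function $f_i$ with the largest $\kappa$.

For a leaf $v$, let $\Phi_v$ be the maximum of $0$ and the $O(\log m)$ functions stored along its path. Then
$$\Phi_v\leqslant\max_if_i\leqslant(3D)^2\,\Phi_v\quad\text{on }\Omega_v\cap\mathcal D.$$
Theorem 1(ii) describes the set $\{t\mid\exists x\in\Omega_v\cap\mathcal D:\ \Phi_v(x)\leqslant t\}$ by univariate polynomials of constant degree. So we can find its infimum in time polylogarithmic in $m$. We let $H'$ be the smallest of these infima over all leaves, and $C'=(3D)^2$. $\square$

**Proof of Theorem 11.** We compute $H'$. If $H'=0$, then $\inf f=0$. We apply Lemma 8 to the sets $\{f_i=0\}$. It either finds a zero of $f$, or shows that the infimum is not attained.

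Now suppose that $H'>0$, and let $Y=3C'mH'$. We apply Theorem 9 to the functions $g_i=-\min(f_i,Y)/Y$, with $\delta=\varepsilon H'/Y=\varepsilon/(3C'm)$. The resulting point satisfies
$$\sum_i\min(f_i(x_\varepsilon),Y)\leqslant\inf f+\varepsilon H'\leqslant C'mH'+H'<Y.$$
So no term is truncated at $x_\varepsilon$, and the left side equals $f(x_\varepsilon)$. As $H'\leqslant\inf f$, we get $f(x_\varepsilon)\leqslant(1+\varepsilon)\inf f$. The time bound follows from $\log(2/\delta)=O(\log(2m)\log(2/\varepsilon))$. $\square$

## 6 Geometric applications

We revisit three of the problems studied in [17]. In each case $k\geqslant2$, so $O^*(m^k)=m^{k+o(1)}$. As before, $\varepsilon\in(0,1)$ and the model is the real RAM.

### 6.1 $L_1$ sphere fitting

A sphere in $\mathbb R^d$ has $d+1$ parameters, and its distance to a given point is a simple function of them. So Theorem 11 applies with $m=n$ and $k=d+1$.

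**Theorem 13** *Let $d\geqslant2$ be fixed. Given $n$ points in $\mathbb R^d$, we can find in time $n^{d+1+o(1)}\log^{O(1)}(2/\varepsilon)$ a sphere whose sum of distances to the points is at most $1+\varepsilon$ times the infimum, provided that this infimum is positive or attained.*

In the plane, the bound of [17, Theorem 12] is roughly $n^4+(n/\varepsilon)^3$. Har-Peled's randomized algorithm [13] takes $O(n+((\log n)/\varepsilon)^{O(1)})$ time. It is faster than ours for moderate $\varepsilon$, but its bound is polynomial in $1/\varepsilon$.

### 6.2 Maximizing the overlap of two polyhedra

**Theorem 14** *Let $d\geqslant2$ be fixed, and let $A,B\subset\mathbb R^d$ be given as unions of $n_a$ and $n_b$ interior-disjoint simplices. In time $(n_an_b)^{d(d+1)/2+o(1)}\log^{O(1)}(2/\varepsilon)$, we can find a rigid motion $\rho$ for which the volume $|A\cap\rho B|$ is within a factor $1+\varepsilon$ of the maximum.*

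**Proof:** By [17, Section 4.2], the rigid motions form a simple set of dimension $d(d+1)/2$, on which $|A\cap\rho B|$ is a sum of $O(n_an_b)$ bounded, non-negative simple functions. We apply Theorem 10. $\square$

Up to lower-order factors, the earlier bounds were $(n_an_b/\varepsilon)^{d(d+1)/2+1}$ in general and $(n_an_b/\varepsilon)^3$ in the plane [17, Theorems 13 and 14].

### 6.3 Minimizing the symmetric difference of two polygons

**Theorem 15** *Let $A$ and $B$ be polygons with at most $n$ vertices. In time $n^{6+o(1)}\log^{O(1)}(2/\varepsilon)$, we can find a rigid motion $\rho$ for which the area $|A\,\triangle\,\rho B|$ is within a factor $1+\varepsilon$ of the minimum.*

**Proof:** The trapezoidal decomposition of the plane induced by $A$ has $O(n)$ convex cells, each with at most four sides. Let $A_i$ be the cells inside $A$, and let $A'_i$ be the cells outside, some of which are unbounded. Define $B_j$ and $B'_j$ in the same way. Then
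$$|A\,\triangle\,\rho B|=\sum_{i,j}|A_i\cap\rho B'_j|+\sum_{i,j}|A'_i\cap\rho B_j|.$$
Each of these $O(n^2)$ terms is the area of a bounded intersection of at most eight halfplanes. So it is a non-negative simple function of $\rho$. The minimum is attained, because $|A\cap\rho B|$ is a continuous function of $\rho$ with compact support. We apply Theorem 11 with $k=3$. $\square$

The bound of [17, Theorem 16] is roughly $n^{17}+n^{15}/\varepsilon^3$. Part of our gain comes from the identity above, which writes the objective as a single sum of non-negative terms.
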